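# Constant rank-type constraint qualifications up to the choice of reduction in multifold second-order cone and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive constant rank conditions for second-order cone and semidefinite programming depend on the reduction that turns conic constraints into scalar inequalities. We determine when a reduction exists for which they hold. Janin's condition holds for some blockwise reduction if, and only if, one $C^1$ change of variables turns all the reducible constraints into their linearizations. We give a pointwise criterion for this and a least squares formula for the change of variables, which in general cannot be of class $C^2$. This normal form appears to be new even in nonlinear programming. When the blocks may be reduced jointly, the weaker conditions CPLD and CRSC become equivalent, and they amount to an error bound together with a projective condition on the gradients at feasible points.

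**Keywords:** Constraint qualifications; Constant rank; Cone reducibility; Second-order cone programming; Semidefinite programming; Error bounds.

## 1 Introduction

This paper is about constraint qualifications (CQs) of constant rank type. In nonlinear programming, the main ones are Janin's constant rank condition (CRCQ) [10], the constant positive linear dependence condition (CPLD) [14], and the constant rank of the subspace component condition (CRSC) [4]. Andreani, Haeser, Mito, Ramírez, Santos and Silveira [1] carried them to multifold second-order cone and semidefinite programming. Their "naive" conditions replace each block that is active at a smooth boundary point of its cone by one scalar inequality.

In [1, Remark 5.1(c)] it is observed that different reduction functions lead to different conditions. Thus the failure of a naive CQ may be due either to the constraints or to the chosen function. We ask how to tell these cases apart: *which constraints satisfy a constant rank condition for some reduction?* We give two answers.

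- CRCQ holds for some blockwise reduction exactly when the reducible constraints can be linearized simultaneously by a $C^1$ diffeomorphism. This can be decided from the gradients of the constraints that vanish at each nearby point (Theorem 5.1).
- CPLD holds for some reduction exactly when CRSC does. This happens exactly when an error bound holds and the constraints of the subspace component remain active on the feasible set, with gradients of constant projective type (Theorem 6.1).

The closest earlier results are the following. A feasible set is known to be locally diffeomorphic to its tangent cone under nondegeneracy [16, 6]. Under CRCQ, Janin's diffeomorphism straightens one subfamily of constraints at a time (see [3, Proposition 3.1]), and the canonical form of Mascarenhas [12] linearizes a subfamily with independent gradients. Lu [11] showed that a system satisfying CRCQ can be rewritten to satisfy the Mangasarian-Fromovitz CQ, an idea pursued in [5]. Our first theorem goes further, since it makes all the inequalities linear at once, however many are dependent.

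Hamada, Hayano and Teramoto [9] study the CQs that are invariant under smooth changes of variables and positive rescalings, and leave CRCQ aside. The facial constant rank conditions of [2, 3] are stated for a given reduction. For one affine second-order cone constraint with its natural reduction, Chieu, Trang and Yen [7] proved that facial CRCQ is equivalent to the error bound. For several affine blocks this equivalence fails (Example 3.1). Our second theorem restores it for reducible blocks, with CPLD in place of CRCQ and a suitable reduction. We know of no earlier characterization of the systems that admit a good reduction.

Section 2 reviews the nonlinear programming conditions, and Section 3 discusses reductions. Section 4 presents our main tool, weighted least squares. CRCQ is treated in Section 5, and CPLD and CRSC in Section 6. Section 7 contains final remarks.

**Notation:** $D\psi(x)$ is the Jacobian of $\psi$, and $C^{1,1}$ means that it is locally Lipschitz. A subscript $S$ selects the components, or rows, indexed by $S$. We write $A^+$ for the Moore-Penrose inverse of $A$. Signs take the values $-1,0,1$. All statements are local, and neighborhoods are shrunk without mention.

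## 2 Constant rank-type conditions for scalar inequalities

Consider a system $\psi(x)\ge0$, where $\psi:\mathbb R^n\to\mathbb R^m$ is $C^1$ and $\psi(x^*)=0$. A *relation* is a vector $c\in\mathbb R^m$ with $\sum_jc_j\nabla\psi_j(x^*)=0$. A *circuit* is a nonzero relation of minimal support, scaled so that the smallest modulus of its nonzero entries is one. There are finitely many circuits, and every relation supported in a set $S$ is a linear combination of circuits supported in $S$.

Let $J_-$ be the union of the supports of the nonnegative relations. By summing, we obtain a nonnegative relation whose support is $J_-$. The three conditions at $x^*$ are:

- **CRCQ:** for every $S$, the rank of $D\psi_S(x)$ is constant near $x^*$.
- **CPLD:** the gradients indexed by the support of any nonzero nonnegative relation remain linearly dependent near $x^*$.
- **CRSC:** the rank of $D\psi_{J_-}(x)$ is constant near $x^*$.

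CRCQ implies CPLD, which implies CRSC [4]. The *error bound* holds if, for some $\kappa$ and all $x$ near $x^*$,
$$\operatorname{dist}(x,\{\psi\ge0\})\le\kappa\operatorname{dist}(\psi(x),\mathbb R^m_+).$$

Suppose that $D\psi_S$ has constant rank and that $B\subseteq S$ indexes a basis of its rows at $x^*$. By the rank theorem, $\psi_S=T\circ\psi_B$ near $x^*$, where $T$ is $C^1$ and $T(0)=0$. Since $D\psi_B(x)$ is surjective, for $x$ near $x^*$ we get
$$\psi_B(x)=0\ \Longrightarrow\ \psi_S(x)=0\ \text{ and }\ \operatorname{Im}D\psi_S(x)=\operatorname{Im}D\psi_S(x^*).\tag{1}$$

The next lemma is essentially contained in [4]. We include a proof for $C^1$ data.

**Lemma 2.1.** *Under CRSC the error bound holds, and every feasible $x$ near $x^*$ satisfies $\psi_{J_-}(x)=0$ and $\operatorname{Im}D\psi_{J_-}(x)=\operatorname{Im}D\psi_{J_-}(x^*)$.*

*Proof.* Take $S=J_-$ above. The map $DT(0)$ is injective, and its image is orthogonal to a positive vector, so this image meets the nonnegative orthant only at zero. Hence $\|\psi_B(x)\|\le\kappa'\operatorname{dist}(\psi(x),\mathbb R^m_+)$ near $x^*$. Together with (1), this proves the assertions about feasible points. It also shows that the feasible set is described by
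$$\psi_B=0,\qquad \psi_j\ge0\quad(j\notin J_-).$$

A relation that is nonnegative outside $J_-$ vanishes there, as one sees by adding a large nonnegative relation with support $J_-$. So the new description satisfies the Mangasarian-Fromovitz CQ and has an error bound [15]. By the estimate on $\psi_B$, so does the original one. ∎

## 3 Reductions in second-order cone and semidefinite programming

We consider the problem
$$\text{Minimize } f(x)\quad\text{s.t.}\quad g_j(x)\in K_j,\quad j=1,\dots,\ell,\tag{2}$$
where the functions are $C^1$ and each $K_j$ is a second-order cone, a positive semidefinite cone, or $\mathbb R_+$. An equation may be entered as two scalar blocks. Alternatively, if the equations have constant rank, as the relaxed conditions in [1] require, one may work in a chart of the manifold that they define. Without equations, the relaxed and unrelaxed conditions coincide.

Let $\sigma_j(y)$ be the smallest eigenvalue of $y$, which is $y_0-\|\bar y\|$ for a second-order cone and $y$ for $\mathbb R_+$. Fix a feasible point $x^*$. An active block is *reducible* if zero is a simple eigenvalue of $g_j(x^*)$. For a second-order cone of dimension at least two, this means that $g_j(x^*)$ is a nonzero boundary point. The concave function $\sigma_j$ is then smooth near $g_j(x^*)$, with nonzero gradient.

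We number the reducible blocks $1,\dots,m$ and let $N$ index the other active blocks. Put
$$G=(g_1,\dots,g_m),\qquad K=K_1\times\dots\times K_m,\qquad \Omega=G^{-1}(K),$$
$$\phi_j=\sigma_j\circ g_j,\qquad a_j=\nabla\phi_j(x^*),\qquad A=D\phi(x^*),\qquad V=\operatorname{Im}A,$$
and let $S(x)=\{j\le m:\phi_j(x)=0\}$, whether or not $x$ is feasible. From now on, relations, circuits and $J_-$ refer to $a_1,\dots,a_m$.

**Definition 3.1.** A *reduction* is a $C^1$ map $\Xi(x,y)\in\mathbb R^m$, defined near $(x^*,G(x^*))$, such that $\Xi=0$ and $D_y\Xi$ is surjective at this point, and
$$\Xi(x,y)\ge0\iff y\in K.$$
It is *blockwise* if each $\Xi_j$ depends only on $(x,y_j)$ and has the sign of $\sigma_j(y_j)$. Its *reduced function* is $\psi(x)=\Xi(x,G(x))$. A condition of Section 2 *holds for* $\Xi$ if it holds for $\psi$.

This is the $C^1$ reduction of [6, Definition 3.135], applied to the constraint $(x,G(x))\in\mathbb R^n\times K$. All the reductions in [1] are blockwise. The dependence on $x$ allows us to multiply a constraint by a positive function, and it can often be removed (Remark 3.1).

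**Lemma 3.1.** *After the components of a reduction $\Xi$ are renumbered, the following hold.*

*(i) On $\mathbb R^n\times K$, the functions $\Xi_j$ and $\sigma_j$ have the same zeros, and at these zeros their gradients agree up to a positive factor. Hence the same is true of $\psi_j$ and $\phi_j$ on $\Omega$. For a blockwise reduction, it is true at all points near $x^*$.*

*(ii) The error bound holds for $\psi$ if, and only if, it holds for $\phi$.*

*Proof.* Both $\Xi\ge0$ and $\sigma\ge0$ describe $\mathbb R^n\times K$ with independent gradients. So both families of active gradients generate, up to a minus sign, the extreme rays of its normal cone. At the base point all constraints are active, which gives a bijection between the components. By continuity, the same bijection applies at nearby points. For a blockwise reduction, apply this argument to each block separately. This proves (i).

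Each of $\Xi$ and $\sigma$ can be completed to a $C^1$ coordinate system. Therefore the distances of $\psi(x)$ and $\phi(x)$ to $\mathbb R^m_+$ are both comparable to $\operatorname{dist}(G(x),K)$, which proves (ii). ∎

Multiplying by positive constants, **we always assume that $D\psi(x^*)=A$.**

**Remark 3.1.** a) If $DG(x^*)$ is injective, then $G$ has a local $C^1$ left inverse $\Lambda$. By Lemma 3.1, $D_x\Xi$ vanishes at the base point. So $\Xi(\Lambda(y),y)$ is a reduction independent of $x$ with the same reduced function. If every $Dg_j(x^*)$ is injective, this can be done block by block.

b) The naive conditions involve the irreducible blocks through the equation
$$\sum_{j\in N}Dg_j(x^*)^T\mu_j+\sum_{j=1}^m\alpha_ja_j=0.\tag{3}$$
Naive CPLD requires $\{\nabla\psi_j\}_{j\in J}$ to be dependent near $x^*$ whenever (3) has a nonzero solution with $\mu_j\in K_j$ and with $\alpha\ge0$ supported in $J$. By Carathéodory's lemma, any solution can be replaced by one with the same $\mu$ and with $\alpha$ supported on independent vectors. So naive CPLD is the conjunction of CPLD for $\psi$ and

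> (P) every solution of (3) with $\mu_j\in K_j$ and $\alpha\ge0$ has $\mu=0$.

Likewise, naive CRSC is CRSC for $\psi$ together with (P), because $\{a_j\}_{j\in J_-}$ generates its span as a cone. Naive CRCQ is CRCQ for $\psi$ together with the version of (P) in which $\alpha$ is free. Neither version of (P) depends on the reduction. Our question therefore concerns only the conditions on $\psi$.

**Example 3.1.** Let $x^*=0\in\mathbb R^2$ and $s=1+x_2$. Require that $(x_1+s,\,s,\,x_1)$ lie in the second-order cone and that $-x_1\ge0$. The two reductions in [1] turn the first block into
$$x_1s\ge0\qquad\text{and}\qquad x_1+s-\sqrt{s^2+x_1^2}\ge0.$$
In both cases the rank of the system is one at $x^*$ and two when $x_1\ne0$. Since $J_-=\{1,2\}$, even CRSC fails. However, $\Xi_1(y)=(y_0^2-y_1^2-y_2^2)/(2y_1)$ gives $\psi=(x_1,-x_1)$, so CRCQ holds for this reduction, and the error bound holds.

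One could remove the ambiguity by asking that a condition hold for every reduction. Little would then remain beyond the Mangasarian-Fromovitz case $J_-=\emptyset$.

**Proposition 3.1.** *CRSC holds for every blockwise reduction if, and only if, $\phi_{J_-}$ vanishes near $x^*$ or $\{a_j\}_{j\in J_-}$ spans $\mathbb R^n$.*

*Proof.* In these two cases the rank is identically $0$ or $n$. Suppose that neither occurs and that $\phi$ satisfies CRSC. Then $a_k\ne0$ for some $k\in J_-$. Some relation has support $J_-$, so we can choose a basis $B\subseteq J_-$ with $k\notin B$.

Take $e$ outside the span of $\{a_j\}_{j\in J_-}$ and multiply $\sigma_k$ by $1+e^T(x-x^*)$. The new gradient is a multiple of $\nabla\phi_k(x)$ plus $\phi_k(x)e$. It lies outside the row space of $D\phi_B(x)$ whenever $\phi_k(x)\ne0$, so CRSC fails. ∎

Our criteria for the existence of a good reduction use the following notion.

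**Definition 3.2.** The gradients indexed by $S$ are *similar at $x$ and $x^*$* if there are $w_j>0$ such that $(w_j\nabla\phi_j(x))_{j\in S}$ and $(a_j)_{j\in S}$ satisfy exactly the same linear relations.

For instance, four pairwise independent vectors in a plane must keep their cross-ratio. No continuity in $x$ is asked of the weights, but they can always be absorbed into a reduction.

**Lemma 3.2.** *Let $J\subseteq\{1,\dots,m\}$, and let $X\ni x^*$ be a compact set in a small neighborhood of $x^*$. Suppose that, for each $x\in X$, the gradients indexed by $J\cap S(x)$ are similar at $x$ and $x^*$. Then some blockwise reduction has a reduced function $\theta$ with $D\theta(x^*)=A$ and*
$$c^TD\theta(x)=0\quad\text{for all }x\in X\text{ and all relations }c\text{ supported in }J\cap S(x).$$

*Proof.* Let $c$ be a circuit with support $C\subseteq J$, and let $X_C=\{x\in X:\phi_C(x)=0\}$. For $x\in X_C$, the linear relations among $\{\nabla\phi_j(x)\}_{j\in C}$ form a line. This line contains exactly one vector $c(x)$ with the norm and the signs of $c$. By uniqueness, $c(\cdot)$ is continuous on the closed set $X_C$, and $c(x^*)=c$.

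For $x\in\mathbb R^n$, let $W(x)$ be the set of $\omega\in\mathbb R^m$ such that
$$\omega_i-\omega_j=\log\frac{c_i(x)}{c_i}-\log\frac{c_j(x)}{c_j}\qquad(i,j\in C)$$
for all such circuits with $x\in X_C$. This affine set is nonempty, since the logarithms of the weights in Definition 3.2 solve the equations. Also $0\in W(x^*)$.

If $x^k\to x$, then for large $k$ every equation present at $x^k$ is present at $x$, and the right-hand sides converge. The systems are consistent and only finitely many coefficient matrices occur, so $\operatorname{dist}(\omega,W(x^k))\to0$ for each $\omega\in W(x)$. Thus $W$ is lower semicontinuous.

By Michael's theorem [13], a lower semicontinuous map on $\mathbb R^n$ with nonempty closed convex values has a continuous selection through any point of its graph. Take a selection $\omega$ with $\omega(x^*)=0$, and let $w_j=e^{\omega_j}$. Then
$$\sum_jc_jw_j(x)\nabla\phi_j(x)=0\qquad(x\in X_C).\tag{4}$$

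We now use a standard mollification. Let $\rho$ be a smooth, compactly supported probability density, and set
$$H_j(x,t)=t\int w_j(x+t\zeta)\rho(\zeta)\,d\zeta.$$
For $t\ne0$, a change of variables gives
$$\nabla_xH_j=-\int w_j(x+t\zeta)\nabla\rho(\zeta)\,d\zeta,\qquad
\partial_tH_j=\int w_j(x+t\zeta)\big[\rho-\operatorname{div}(\zeta\rho)\big](\zeta)\,d\zeta.$$
These expressions are continuous for all $(x,t)$, and at $t=0$ they equal $0$ and $w_j(x)$. Hence $H_j$ is $C^1$, and it has the sign of $t$.

So $\Xi_j=H_j(x,\sigma_j(y_j))$ defines a blockwise reduction, and $\nabla\theta_j=w_j\nabla\phi_j$ wherever $\phi_j=0$. The claim follows from (4), first for circuits and then by linearity. ∎

## 4 The weighted least squares approach

For $y\in\mathbb R^m$ without zero entries, define the linear map
$$\Pi_yb=\operatorname*{argmin}_{v\in V}\ \sum_{j=1}^m\Big(\frac{v_j-b_j}{y_j}\Big)^2.$$
With $Y=\operatorname{diag}(y)$, it is characterized by
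$$\Pi_yb\in V,\qquad Y^{-2}(\Pi_yb-b)\in V^\perp,\tag{5}$$
and it satisfies $Y^{-2}\Pi_y=\Pi_y^TY^{-2}$. We rely on the following classical bound, due to Dikin [8] and found again by Stewart [17].

**Lemma 4.1.** *The norms $\|\Pi_y\|$ are bounded by a constant that depends only on $V$.*

We need two further facts. The second is of the kind that underlies layered least squares [18].

**Lemma 4.2.** *Let $S\subseteq\{1,\dots,m\}$, $b\in\mathbb R^m$ and $\tau_j\ge0$ for $j\in S$. Suppose that $|c^Tb|\le\max_{j\in C}\tau_j$ for every circuit $c$ with support $C\subseteq S$. Then there is $v\in V$ with $|v_j-b_j|\le\tau_j$ for $j\in S$ and $\|v\|\le\kappa\|b_S\|$, where $\kappa$ depends only on $A$.*

*Proof.* Go through $S$ in order of nondecreasing $\tau_j$, and put $j$ in $B$ when $a_j$ is not in the span of the vectors already chosen. Let $v=AA_B^+b_B$. Then $v_B=b_B$, and the norm bound holds.

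For $j\in S\setminus B$, some circuit $c$ has a support consisting of $j$ and earlier elements of $B$. Since $c^Tv=0$,
$$|b_j-v_j|\le|c_j(b_j-v_j)|=|c^Tb|\le\tau_j.\qquad∎$$

**Lemma 4.3.** *Let $y^k\to\bar y$ and $b^k\to\bar b$, where no $y^k$ has a zero entry, and let $S=\{j:\bar y_j=0\}$. If $\bar b_S\in\operatorname{Im}A_S$, then $\Pi_{y^k}b^k$ converges to the unique solution $\bar v$ of*
$$\text{Minimize }\sum_{j\notin S}\Big(\frac{v_j-\bar b_j}{\bar y_j}\Big)^2\quad\text{s.t.}\quad v\in V,\ \ v_S=\bar b_S.$$

*Proof.* By Lemma 4.1, we may assume that $b^k=\bar b$, and the sequence $v^k=\Pi_{y^k}\bar b$ is bounded. Comparison with $\bar v$ gives
$$\sum_{j=1}^m\Big(\frac{v^k_j-\bar b_j}{y_j^k}\Big)^2\le\sum_{j\notin S}\Big(\frac{\bar v_j-\bar b_j}{y^k_j}\Big)^2.$$
The right-hand side converges, so $v^k_S\to\bar b_S$. Every accumulation point of $v^k$ is therefore feasible, with value no larger than that of $\bar v$, and so equals $\bar v$. ∎

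The next proposition is the main step. It replaces a map by one with the same signs whose components satisfy all the relations identically.

**Proposition 4.1.** *Suppose that $A$ has no zero row. Let $\theta$ be a $C^1$ map with $\theta(x^*)=0$ and $D\theta(x^*)=A$. Assume that, for every circuit $c$ with support $C$, every $k\in C$ and every $x$ near $x^*$,*
$$\theta_{C\setminus\{k\}}(x)=0\ \Longrightarrow\ \theta_k(x)=0\ \text{ and }\ c^TD\theta(x)=0.\tag{6}$$
*Then $\psi(x)=\Pi_{\theta(x)}\theta(x)$ extends to a $C^1$ map from a neighborhood of $x^*$ into $V$, with $D\psi(x^*)=A$ and $\operatorname{sign}\psi_j=\operatorname{sign}\theta_j$ for all $j$. If $\theta$ is $C^{1,1}$, so is $\psi$.*

*Proof.* Choose a basis $d^1,\dots,d^n$ with all $a_j^Td^i\ne0$. Let $U$ be a small open parallelepiped around $x^*$ with these edge directions, and let $U^\circ$ be the subset where no $\theta_j$ vanishes. Each $\theta_j$ is strictly monotone along each segment in $U$ parallel to an edge. Such a segment therefore has at most $m$ points outside $U^\circ$. In particular, $U^\circ$ is dense in $U$.

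*Step 1: estimates for circuits.* The gradients indexed by $C\setminus\{k\}$ are independent, so $u=\theta_{C\setminus\{k\}}$ can be completed to a coordinate system. By (6), the function $c^T\theta$ and its gradient vanish on $\{u=0\}$. The mean value theorem gives
$$c^T\theta(x)=o(\|\theta_C(x)\|)\quad\text{as }x\to\bar x,\quad\text{whenever }\bar x\in U,\ \theta_C(\bar x)=0.\tag{7}$$
In the $C^{1,1}$ case it gives, uniformly on $U$,
$$c^T\theta(x)=O(\|\theta_C(x)\|^2),\qquad c^TD\theta(x)=O(\|\theta_C(x)\|).\tag{8}$$

*Step 2: the derivative on $U^\circ$.* Write $y=\theta(x)$, $\psi_j=(1+r_j)y_j$ and $R=\operatorname{diag}(r)$. Differentiating (5), with $b=y$, in a direction $d$ yields
$$D\psi\,d\in V,\qquad Y^{-2}\big(D\psi\,d-(I+2R)D\theta\,d\big)\in V^\perp.$$
That is,
$$D\psi=\Pi_y(I+2R)D\theta\quad\text{on }U^\circ.\tag{9}$$

*Step 3: limits.* Fix $\bar x\in U$, and put $\bar y=\theta(\bar x)$ and $S=\{j:\bar y_j=0\}$. Let $x\to\bar x$ within $U^\circ$. By Lemma 4.3, $\psi(x)$ tends to some $\bar v\in V$ with $\bar v_S=0$. So, for $j\notin S$, $r_j$ tends to $\bar r_j=\bar v_j/\bar y_j-1$.

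By (7), Lemma 4.2 applies with $b=y$ and $\tau_j=\varepsilon(x)|y_j|$, where $\varepsilon(x)\to0$. It gives $v(x)\in V$ with $v(x)\to0$ and $v_j(x)/y_j\to1$ for $j\in S$. Comparing the minimizer $\psi(x)$ with $\bar v+v(x)$, we obtain
$$\sum_{j=1}^mr_j^2\le\sum_{j\notin S}\bar r_j^{\,2}+o(1).$$
Hence $r_j\to0$ for $j\in S$.

It follows that, for each $d$, the vector $(I+2R)D\theta\,d$ has a limit whose $S$-part is $D\theta_S(\bar x)d$. By (6), this part is orthogonal to all circuits supported in $S$, so it belongs to $\operatorname{Im}A_S$. By (9) and Lemma 4.3, $D\psi(x)d$ has a limit.

*Step 4: the extension.* We have shown that $\psi$, $r$ and $D\psi$ extend continuously to $U$. Along a segment parallel to an edge, $\psi$ is continuous, and outside a finite set its derivative agrees with a continuous function. So it is $C^1$ along the segment. Thus $\psi$ has continuous partial derivatives in the basis $d^1,\dots,d^n$ and is $C^1$ on $U$.

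At $\bar x=x^*$ we have $S=\{1,\dots,m\}$, so Step 3 gives $r(x^*)=0$ and $D\psi(x^*)=A$. Since $\psi_j=(1+r_j)\theta_j$, the signs agree near $x^*$.

*Step 5: the $C^{1,1}$ case.* All bounds in this step are uniform on $U^\circ$. By (8) and Lemma 4.2, there is $v\in V$ with $Y^{-2}(y-v)$ bounded. Hence
$$Y^{-1}r=Y^{-2}(\Pi_y-I)(y-v)=(\Pi_y^T-I)Y^{-2}(y-v)$$
is bounded.

Fix a unit vector $d$ and let $b=(I+2R)D\theta\,d$. By (8) and the last bound, $c^Tb=O(\|y_C\|)$ for every circuit. Lemma 4.2 and the minimality of $\Pi_yb$ show that $s=Y^{-1}(\Pi_yb-b)$ is bounded. Differentiating $\psi_j=(1+r_j)\theta_j$ and using (9), we find
$$\nabla r_j^Td=s_j+\frac{r_j}{y_j}\nabla\theta_j^Td,$$
which is bounded. So $b$ is Lipschitz, with a uniform constant, along segments in $U^\circ$.

Along such a segment, differentiation of (5) gives, almost everywhere,
$$(\Pi_yb)'=\Pi_y\big(b'+2\operatorname{diag}(s)\,y'\big).$$
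This is bounded by Lemma 4.1. Since $D\psi\,d=\Pi_yb$ is continuous on $U$, it is uniformly Lipschitz along all segments parallel to an edge, and hence Lipschitz on $U$. ∎

## 5 A characterization of CRCQ up to reduction

**Theorem 5.1.** *The following are equivalent.*

*(a) CRCQ holds at $x^*$ for some blockwise reduction.*

*(b) For every $x$ near $x^*$:*

- *every $j$ with $a_j\in\operatorname{span}\{a_i:i\in S(x)\}$ belongs to $S(x)$;*
- *the gradients indexed by $S(x)$ are similar at $x$ and $x^*$.*

*(c) There is a local $C^1$ diffeomorphism $\Psi$, with $\Psi(x^*)=0$ and $D\Psi(x^*)=I$, such that*
$$\operatorname{sign}\phi_j(x)=\operatorname{sign}\big(a_j^T\Psi(x)\big),\qquad j=1,\dots,m.$$

*If (a) holds with a $C^{1,1}$ reduced function, then $\Psi$ can be taken of class $C^{1,1}$.*

*Proof.* (a)⇒(b). Let $\psi$ be the reduced function. Let $B\subseteq S(x)$ index a basis of $\operatorname{span}\{a_i:i\in S(x)\}$, and let $S$ index all the $a_j$ in this span. There are finitely many pairs $(B,S)$, so (1) holds for all of them on one neighborhood. It shows that $S=S(x)$ and that $\{\nabla\psi_j(x)\}_{j\in S}$ satisfies the same relations as $\{a_j\}_{j\in S}$. Lemma 3.1(i) now gives (b).

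(b)⇒(c). If $a_j=0$, the first part of (b) gives $\phi_j\equiv0$, and we discard this index. Apply Lemma 3.2 to all remaining indices, with $X$ a small closed ball. The resulting $\theta$ has the signs of $\phi$. It satisfies (6), by that lemma and the first part of (b). Take $\psi$ from Proposition 4.1 and define
$$\Psi(x)=A^+\psi(x)+(I-A^+A)(x-x^*).\tag{10}$$
Then $D\Psi(x^*)=I$. Moreover $A\Psi=\psi$, because $\psi$ takes values in $V$. This proves (c).

(c)⇒(a). The map $\psi=A\Psi$ satisfies CRCQ, since $D\psi_S=A_SD\Psi$. It remains to realize it by a blockwise reduction. If $a_j=0$, then $\phi_j\equiv0\equiv\psi_j$ and we take $\Xi_j=\sigma_j$. Otherwise, the implicit function theorem gives a $C^1$ map $\pi_j(x,t)\in x+\mathbb Ra_j$ with
$$\phi_j(\pi_j(x,t))=t,\qquad \pi_j(x,\phi_j(x))=x.$$
The function $\psi_j(\pi_j(x,t))$ has the sign of $t$, and its derivative in $t$ at $(x^*,0)$ is one. Therefore $\Xi_j(x,y_j)=\psi_j(\pi_j(x,\sigma_j(y_j)))$ has the required properties.

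For the last assertion, let $\theta$ be a $C^{1,1}$ reduced function satisfying CRCQ. Its components with $a_j=0$ vanish identically, and the others satisfy (6) by (1). Proposition 4.1 applies directly, and (10) is $C^{1,1}$. ∎

**Remark 5.1.** In nonlinear programming, $K_j=\mathbb R_+$ and $\phi_j=g_j$. The theorem then says that, under Janin's condition, problem (2) is locally the linearly constrained problem
$$\text{Minimize } f(\Psi^{-1}(d))\quad\text{s.t.}\quad Ad\ge0.$$
Active sets correspond at all nearby points, and the Lagrange multipliers at $x^*$ are unchanged. If $A$ has rank $n$ and no zero row, the change of variables is the continuous extension of
$$\Psi(x)=\Big(\sum_{j=1}^m\frac{a_ja_j^T}{g_j(x)^2}\Big)^{-1}\sum_{j=1}^m\frac{a_j}{g_j(x)}.$$
This is the formula for the Newton step of the logarithmic barrier of a polyhedron, evaluated with the nonlinear slacks.

The irreducible blocks can be included when they are nondegenerate relative to the others. The linearized cone of (2) is
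$$\mathcal L=\{d:Dg_j(x^*)d\in T_{K_j}(g_j(x^*))\text{ for all }j\}.$$

**Corollary 5.1.** *Suppose that CRCQ holds for some reduction, blockwise or not. Suppose also that $\mu=0$ in every solution of (3) with $\alpha\in\mathbb R^m$ and with each $\mu_j$ in the span of the normal cone of $K_j$ at $g_j(x^*)$. Then a local $C^1$ diffeomorphism $\Psi$, with $\Psi(x^*)=0$ and $D\Psi(x^*)=I$, maps the feasible set of (2) locally onto $\mathcal L$.*

*Proof.* As above, (1) and Proposition 4.1 give a $C^1$ map $\psi$ into $V$ with $D\psi(x^*)=A$ and $\Omega=\{\psi\ge0\}$.

Apply the standard reductions to the blocks in $N$: the identity for a second-order cone, and that of [6, Example 3.140] for a semidefinite cone. These blocks become $\Gamma(x)\in\mathcal C$, where $\Gamma(x^*)=0$ and $\mathcal C$ is a pointed closed convex cone in a space $F$. The adjoint of the derivative of each standard reduction is injective, and its image is the span of the normal cone.

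So the second hypothesis implies that $\Theta=(\psi,\Gamma)$, as a map into $V\times F$, has a surjective derivative $M$ at $x^*$. Put $\Psi=M^+\Theta+(I-M^+M)(x-x^*)$. Then $D\Psi(x^*)=I$ and $M\Psi=\Theta$. Finally, $\mathcal L=M^{-1}(\mathbb R^m_+\times\mathcal C)$. ∎

In particular, such feasible sets are $C^1$-cone reducible. The class $C^{1,1}$ in Theorem 5.1 cannot be improved to $C^2$, even for affine data with a Slater point, and even if only the feasible set is to be straightened.

**Example 5.1.** In $\mathbb R^3$, let $a_t=(1,t,t^2)$ and $x^*=0$. Consider
$$\|x-a_0\|\le1,\qquad a_t^Tx\ge0,\quad t=1,\dots,5.$$
The reduced gradients are $a_0,\dots,a_5$. Any three are independent, so CRCQ holds.

Suppose that a local $C^2$ diffeomorphism $\Phi$, with $\Phi(0)=0$, maps a closed convex cone locally onto $\Omega$. Then $D\Phi(0)$ maps that cone onto the tangent cone $\mathcal L$. So we may assume that the cone is $\mathcal L$ and that $\Phi(d)=d+Q(d)+o(\|d\|^2)$, with $Q$ quadratic.

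Each plane $H_t=a_t^\perp$ contains a facet of $\mathcal L$, because the coefficient vector of the polynomial $(s-t)^2$ makes only constraint $t$ active. Let $d$ be in the relative interior of this facet. For small $\tau>0$, the point $\Phi(\tau d)$ is on the boundary of $\Omega$ and the other five constraints are inactive there, so constraint $t$ is active. Expanding to second order gives
$$a_t^TQ=0\ \text{ on }H_t\quad(t=1,\dots,5),\qquad a_0^TQ(d)=\tfrac12\|d\|^2\ \text{ on }H_0.$$

The cubic map $d\times Q(d)$ therefore vanishes on the lines $H_s\cap H_t$ for $1\le s<t\le5$. Each of $H_1,\dots,H_5$ contains four of these lines, so the cubic vanishes on five planes, and hence identically. Thus $Q(d)$ is parallel to $d$, which contradicts the identity on $H_0$.

## 6 Extension to CPLD and CRSC

We now allow all the reductions of Definition 3.1. Under an error bound, the reduced function can then be changed freely as long as its values and derivatives on $\Omega$ are kept.

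**Lemma 6.1.** *Let $\Xi$ be a reduction whose reduced function $\theta$ satisfies the error bound. Let $\psi$ be a $C^1$ map with $\psi=\theta$ and $D\psi=D\theta$ at all points of $\Omega$ near $x^*$. Then $\psi$ is the reduced function of a reduction.*

*Proof.* Put $e=\psi-\theta$ and $\delta(x)=\operatorname{dist}(\theta(x),\mathbb R^m_+)$. The function $\delta^2$ is $C^1$, with gradient $O(\delta)$. Apply the mean value theorem between $x$ and a nearest point of $\Omega$, and then the error bound. For each $\bar x\in\Omega$ near $x^*$, this gives
$$e(x)=o(\delta(x))\quad\text{as }x\to\bar x.\tag{11}$$
In particular, $\|e\|\le\delta/4$ near $x^*$.

Take a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$ and $\eta=0$ on $[1/4,\infty)$. Define
$$\chi(x,y)=\eta\Big(\frac{\|\Xi(x,y)-\theta(x)\|^2}{\delta(x)^2}\Big)\quad\text{for }x\notin\Omega,$$
and $\chi=0$ for $x\in\Omega$. Let $\widetilde\Xi=\Xi+\chi e$.

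For $x\notin\Omega$, the function $\chi$ is $C^1$ with gradient $O(1/\delta)$. By (11), as $x\to\bar x\in\Omega$ we have $D(\chi e)\to0$ and $\chi e=o(\|x-\bar x\|)$, uniformly in $y$. Hence $\widetilde\Xi$ is $C^1$, and it has the same value and derivative as $\Xi$ at the base point.

Where $\chi\ne0$, we have $\operatorname{dist}(\Xi,\mathbb R^m_+)\ge\delta/2>0$ and $\|\chi e\|\le\delta/4$, so neither $\Xi$ nor $\widetilde\Xi$ lies in $\mathbb R^m_+$. Elsewhere the two maps coincide. Thus $\widetilde\Xi$ is a reduction, and $\widetilde\Xi(x,G(x))=\theta(x)+e(x)=\psi(x)$. ∎

**Theorem 6.1.** *The following are equivalent.*

*(a) CPLD holds at $x^*$ for some reduction.*

*(b) CRSC holds at $x^*$ for some reduction.*

*(c) The error bound holds for $\phi$. Moreover, for every $x\in\Omega$ near $x^*$, we have $J_-\subseteq S(x)$ and the gradients indexed by $J_-$ are similar at $x$ and $x^*$.*

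*(d) Some reduced function $\psi$ satisfies $\alpha^T\psi\equiv0$ near $x^*$ for every nonnegative relation $\alpha$.*

*Proof.* Differentiation gives (d)⇒(a), and (a)⇒(b) was recalled in Section 2. Lemmas 2.1 and 3.1 give (b)⇒(c).

Assume (c). Apply Lemma 3.2 with $J=J_-$ and with $X$ the intersection of $\Omega$ and a small closed ball. The resulting $\theta$ satisfies the error bound, by Lemma 3.1. For $x\in X$,
$$\theta_{J_-}(x)=0,\qquad \operatorname{Im}D\theta_{J_-}(x)\subseteq\operatorname{Im}A_{J_-}.$$
Let $\psi_{J_-}$ be the orthogonal projection of $\theta_{J_-}$ onto $\operatorname{Im}A_{J_-}$, and let $\psi_j=\theta_j$ for $j\notin J_-$. Then $\psi=\theta$ and $D\psi=D\theta$ on $X$, so $\psi$ is a reduced function by Lemma 6.1. Every nonnegative relation is supported in $J_-$ and orthogonal to $\operatorname{Im}A_{J_-}$, which proves (d). ∎

By Remark 3.1(b), naive CPLD and naive CRSC for the full problem (2) therefore each hold for some reduction exactly when (c) and (P) hold. For convex constraints, (c) simplifies.

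**Corollary 6.1.** *Suppose that $\phi_1,\dots,\phi_m$ are concave, as is the case when $G$ is affine. Then CPLD holds for some reduction if, and only if, the error bound holds for $\phi$. If $G$ is affine, the reduction can be chosen independent of $x$.*

*Proof.* Let $\alpha$ be a nonnegative relation with support $J_-$, and let $x\in\Omega$. By concavity, $0\le\phi_j(x)\le a_j^T(x-x^*)$. Summing with weights $\alpha_j$ shows that both inequalities are equalities for $j\in J_-$. For these $j$, the point $x$ maximizes $\phi_j-a_j^T(\cdot-x^*)$, so $\nabla\phi_j(x)=a_j$. Thus the second part of Theorem 6.1(c) always holds.

If $G$ is affine, it is constant along $\ker DG$. Apply the result on $x^*+(\ker DG)^\perp$ and use Remark 3.1(a). ∎

Without convexity, similarity is a further restriction.

**Example 6.1.** At $x^*=0\in\mathbb R^3$, consider the scalar constraints
$$\phi(x)=\big(x_1,\ x_2,\ -x_1-x_2,\ -x_1-(2+x_3)x_2\big)\ge0.$$
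The set $\Omega$ is the $x_3$-axis, and the first three constraints give the error bound. The relations $a_1+a_2+a_3=0$ and $a_1+2a_2+a_4=0$ show that $J_-=\{1,2,3,4\}$. All constraints are active on $\Omega$, and the rank is constant there.

At $(0,0,z)$, similarity would require $w_1=w_2=w_3$, by the first relation. The second would require $w_4=w_1$ and $2w_2=(2+z)w_4$. This forces $z=0$, so CRSC fails for every reduction.

Finally, the reduction in Theorem 6.1 cannot in general be blockwise or of class $C^2$, even for linear matrix inequalities.

**Example 6.2.** Let $x=(u_1,u_2,z)$ and $x^*=0$, and consider the five blocks
$$u_1\ge0,\quad\begin{bmatrix}u_1&u_2\\u_2&1\end{bmatrix}\succeq0,\quad\begin{bmatrix}u_1&u_2\\u_2&1+z\end{bmatrix}\succeq0,\quad u_2-u_1\ge0,\quad-u_1-u_2\ge0.$$
Locally, $\Omega$ is the $z$-axis, and $J_-=\{1,\dots,5\}$. The scalar blocks give the error bound, so CPLD holds for some reduction by Corollary 6.1. Suppose that CRSC holds for a reduction $\Xi$ that is blockwise or $C^2$.

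Fix a small $z$, and let $(\kappa_1,\kappa_2,\kappa_3)=(0,1,1/(1+z))$. For $i\le3$, the function $\phi_i$ is a smooth positive multiple of $u_1-\kappa_iu_2^2$. We claim that, as $u\to0$,
$$\psi_i(u,z)=0\ \Longrightarrow\ u_1=\kappa_iu_2^2+o(\|u\|^2).\tag{12}$$
This is clear in the blockwise case.

In the $C^2$ case, let $\bar x=(0,0,z)$, and use smooth coordinates near $(\bar x,G(\bar x))$ that include $\sigma_1,\dots,\sigma_5$. Write $\Xi_i=w\sigma_i+\Xi_i^0$, where $\Xi_i^0$ is obtained by setting $\sigma_i=0$. By Lemma 3.1, the continuous factor $w$ is positive, and $\Xi_i^0$ vanishes on $\mathbb R^n\times K$. This set is the closure of its interior, so the derivatives of $\Xi_i^0$ up to order two vanish at $(\bar x,G(\bar x))$. This proves (12).

Next, $(s,t,z)=(\psi_1,\psi_4,z)$ are $C^1$ coordinates, and CRSC makes $\psi_2$ and $\psi_3$ functions of $(s,t)$ alone. Since $a_1=a_2=a_3$, the zero set of $\psi_i$, for $i\le3$, is a graph $s=s_i(t)$ with $s_i(t)=o(t)$ and $s_1\equiv0$. These functions do not depend on $z$.

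For our fixed $z$, write $u=u(s,t)$. By Lemma 3.1, $\nabla\psi_1(\bar x)$ is parallel to $(1,0,0)$, so $\partial_tu_1(0,0)=0$. Hence $\beta=\partial_su_1(0,0)$ and $\gamma=\partial_tu_2(0,0)$ are nonzero. By the mean value theorem and (12),
$$(\beta+o(1))\,s_i(t)=u_1(s_i(t),t)-u_1(0,t)=\kappa_i\gamma^2t^2+o(t^2).$$
Therefore $s_3(t)/s_2(t)\to1/(1+z)$. The quotient does not depend on $z$, a contradiction.

## 7 Conclusion

We have described, without reference to any reduction, when the naive constant rank conditions can be made to hold. With blockwise reductions, CRCQ amounts to linearity of the reducible constraints after a $C^1$ change of variables. With arbitrary reductions, CPLD and CRSC coincide, and Theorem 6.1 identifies exactly what they require beyond the error bound. Neither construction can be made $C^2$, even for affine data. The corresponding question for the facial conditions of [2, 3], in which the irreducible blocks may take part in the linear dependence, is not settled here.
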